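# Robust Outlier Arm Identification at the Cost of a Known Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In outlier arm identification, the threshold separating outliers from normal arms depends on all $n$ unknown means. When it is built from the median and the median absolute deviation (MAD), learning it can multiply the sample complexity by $n$. We prove that robustness is not the cause. Every $k$-sigma rule built from Lipschitz location and scale statistics has a smoothed version lying between the original rules with parameters $k-\eta$ and $k+\eta$. Its outliers can be identified exactly, on every identifiable instance, at the cost of a known threshold plus a gap-free term that is nearly linear in $n$. The smoothed median–MAD threshold keeps breakdown point $1/2$. The result needs only bounded reward variances, and it extends to vector rewards under the Stahel–Donoho rule. For scalar rewards we show that both terms are necessary, the second for every rule of the same accuracy. The proof rests on a general theorem: after a nearly linear number of pulls, the Gaussian smoothing of *any* sup-norm Lipschitz function of the means can be estimated as cheaply as a single mean. This theorem also determines, up to logarithmic factors, the worst case cost of an unknown threshold at every order of smoothness.

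## 1 Introduction

Suppose we want all arms of a bandit whose expected rewards exceed a threshold. If the threshold is given and $\Delta_i$ is its distance from the mean of arm $i$, the difficulty is governed by $H=\sum_i\Delta_i^{-2}$ (Locatelli et al., 2016). In outlier detection the threshold is itself a statistic of the unknown means, so pulls must also be spent on learning it. Zhuang et al. (2017) called this double exploration and studied the mean plus $k$ standard deviations.

One extreme arm can ruin that threshold, so Zhu, Katariya and Nowak (2020) replaced it by the median plus $k$ times the MAD. Their algorithms may pull a constant fraction of the arms about $\Delta_*^{-2}$ times each, where $\Delta_*=\min_i\Delta_i$. This can exceed $H$ by a factor of order $n$. They proposed a heuristic that gives up some robustness to save samples, and left the high cost at small gaps as an open problem.

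Must a robust threshold be expensive to learn? We show that it need not be. The expense comes from the kinks of order statistics, and these can be removed without changing the breakdown point. The argument uses only a Lipschitz bound, so it treats many rules at once, including multivariate ones.

### 1.1 Contributions and Paper Organization

Section 2 defines a smoothed version of any Lipschitz $k$-sigma rule. Section 3 gives an unbiased estimator for smoothed functions of the means, and an identification algorithm built on it. Section 4 contains the main results.

- At bandwidth $s$, the smoothing of any Lipschitz function of $n$ scalar means can be estimated to accuracy $\gamma$ with about $n/s^2+1/\gamma^2$ pulls (Theorem 1). No term couples a power of $n$ with $1/\gamma$.
- For scalar rewards, the outliers of the smoothed rule can be identified with about $H+n+n/(\eta R)^2$ pulls, where $R$ is the scale statistic (Theorem 2). For vector rewards, the dimension enters the term containing $H$ only through a logarithm.

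Section 5 proves lower bounds. They show that some change of rule is unavoidable, and that ours achieves the best trade-off between accuracy and cost up to logarithmic factors. Section 6 treats thresholds that may not be changed: at smoothness $\alpha$, the extra cost is about $n\Delta_*^{-2/\alpha}$. Section 7 lists open problems. The proofs are in the Appendix.

### 1.2 Related Work

For the mean and standard deviation, Zhang et al. (2020) removed the $n/\Delta_*^2$ term of Zhuang et al. (2017) by pulling arms at random. This relies on moments being averages over arms, which order statistics are not. Ban and He (2020) study a distance-based notion of outlier. Giles and Haji-Ali (2019) and Wang et al. (2022) estimate tail probabilities and quantiles of an infinite population of means, under regularity conditions on its density. Our means are arbitrary.

The closest estimation result is due to Baharav et al. (2022), who allocate pulls according to the estimated gradient of a smooth function. We use the same allocation principle. Their bound has a remainder that grows with both $n$ and $1/\gamma$, which is the kind of term we need to avoid. Grill et al. (2019) showed that smoothing the maximum reduces the cost of Monte Carlo planning. Koltchinskii and Zhilova (2021) study smooth functionals of a Gaussian mean without adaptive sampling.

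Our tools are classical. Unbiased estimation of Gaussian smoothings goes back to Kolmogorov (1950). Poisson product estimators appear in Wagner (1987), and our Lemma 2 is a form of the Fock space isometry for Poisson processes (Last and Penrose, 2011). Controlling small influences by hypercontractivity is the idea of Kahn et al. (1988) and Talagrand (1994). We use it to show that a short pilot reveals the correct allocation for every Lipschitz function.

## 2 Problem Setting and Notations

There are $n\ge3$ arms. Pulling arm $i$ returns an independent reward in $\mathbb R^d$ with mean $y_i$ and covariance at most $I_d$. Nothing else is assumed about its distribution. Write $y=(y_1,\dots,y_n)$ and $\|y\|=\max_i|y_i|$, where $|\cdot|$ is the Euclidean norm. "Lipschitz" always refers to $\|\cdot\|$. We write $\nabla_iF$ for the gradient of $F$ with respect to $y_i$, set to zero where $F$ is not differentiable.

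**Outlier rules.** Fix a $1$-Lipschitz location statistic $\mu:\mathbb R^n\to\mathbb R$ and a $2$-Lipschitz scale statistic $\sigma:\mathbb R^n\to[0,\infty)$. The main example is the median with the MAD. Trimmed means, the Hodges–Lehmann estimator, the interquartile range and the standard deviation also qualify.

Fix $k\ge1$ and a nonempty compact set $U$ of unit vectors. With $u\cdot y=(u\cdot y_j)_{j\le n}$, define
$$F_i(y)=\max_{u\in U}\{u\cdot y_i-\mu(u\cdot y)-k\,\sigma(u\cdot y)\},\qquad R(y)=\min_{u\in U}\sigma(u\cdot y).$$
The outlier set is $S_k=\{i:F_i(y)>0\}$. Each score $F_i$ is $L$-Lipschitz with $L=2+2k$, and $R$ is $2$-Lipschitz.

Take the median and MAD with $n=2m-1$. Then $d=1$ and $U=\{1\}$ give the rule of Zhu et al. (2020), which we call the *MAD rule*. Its scores are $F_i=y_i-\theta$ with $\theta=\mu+k\sigma$. Taking $U$ to be the whole sphere gives the multivariate rule of Stahel (1981) and Donoho (1982).

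**Smoothed rules.** Let $Z$ be standard Gaussian in $\mathbb R^{nd}$, and put
$$P_sG(y)=\mathbb E\,G(y+sZ),\qquad \omega=\sqrt d+\sqrt{2\log n}.$$
Gaussian concentration gives $\mathbb E\|Z\|\le\omega$.

**Definition 1.** Fix $\eta\in(0,1]$ and let $\lambda=\eta/(2L\omega)$. The bandwidth $s(y)$ is the solution of $s=\lambda P_sR(y)$. The smoothed scores and outlier set are
$$\tilde F_i(y)=P_{s(y)}F_i(y),\qquad \tilde S=\{i:\tilde F_i(y)>0\}.$$

**Lemma 1.** *The bandwidth exists, is unique, and lies in $[\frac45\lambda R(y),\frac43\lambda R(y)]$. For every $y$,*
$$|\tilde F_i(y)-F_i(y)|\le L\omega\, s(y)\le\tfrac23\eta R(y),\qquad S_{k+\eta}\subseteq\tilde S\subseteq S_{k-\eta}.$$

The set $\tilde S$ is a deterministic function of the means. For the MAD rule it is cut out by the single threshold $\tilde\theta(y)=P_{s(y)}\theta(y)$, which is symmetric in the arms and commutes with increasing affine maps. If $m$ means lie in an interval $I$, then $\tilde\theta$ is within $(k+\eta)|I|$ of $I$, wherever the other means are. Its breakdown point is therefore still $1/2$.

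From now on $R$ also denotes the value $R(y)$, and
$$\Delta_i=|\tilde F_i(y)|,\qquad \Delta_*=\min_i\Delta_i,\qquad H=\sum_i\Delta_i^{-2}.$$
For other rules, the gaps and $H$ are defined from their own scores. An instance is *identifiable* if $R>0$ and $\Delta_*>0$.

An algorithm is $\delta$-PAC for a rule if it returns a wrong set with probability at most $\delta$ on every instance, and returns the correct set with probability at least $1-\delta$ on every identifiable instance. Its number of pulls is $\tau$.

## 3 Algorithms

### 3.1 Construction of Unbiased Estimates

Let $a=(a_1,\dots,a_n)$ be a rough estimate of $y$. A *batch* with intensities $N_1,\dots,N_n>0$ pulls each arm $i$ an independent $\mathrm{Poisson}(N_i)$ number of times. Its *total intensity* $\sum_iN_i$ is its expected size.

To each reward $X$ from arm $i$, attach the vector $q\in\mathbb R^{nd}$ whose $i$th block is $(X-a_i)/N_i$ and whose other blocks vanish. For a measurable $G$ of at most linear growth, define
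$$\widehat G=\Big[\prod_{q\text{ in the batch}}(1+q\cdot\nabla)\,P_sG\Big](a).\tag{1}$$
Each reward thus applies one first-order Taylor correction. Vector-valued $G$ is treated coordinatewise.

Algorithm 1 uses (1) first to learn which arms matter, and then to estimate the functions.

**Algorithm 1: Estimation of Smoothed Functions**

*Input:* a family $\mathcal F$ of $M$ functions, each $1$-Lipschitz; bandwidth $s$; centers $a$; accuracy $\gamma$; confidence $\delta$; and $\zeta\in(0,1/8]$, by default $1/8$.

1. Set $N_0=15\log n/(\zeta s)^2$ and $J=\lceil8\log(4nM/\delta)\rceil$.
2. (Pilot.) Draw $J$ batches with all intensities equal to $N_0$. For each $F\in\mathcal F$ and each arm $i$:
   - let $\hat g_i$ be the median of $|\widehat G|$ over the batches, for $G=\nabla_iF$;
   - let $\hat w_i$ be the larger of $1/n$ and the median of $\widehat G$, for $G=|\nabla_iF|$;
   - set $p_i(F)=\hat g_i+4\zeta\hat w_i$.
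3. Draw $J$ new batches with $N_i=N_0+24\gamma^{-2}\sum_{F\in\mathcal F}p_i(F)$.
4. For each $F$, return the median of $\widehat F$ over the new batches.

For $L$-Lipschitz functions, we divide the functions and the accuracy by $L$.

### 3.2 Identification Algorithm

Algorithm 2 eliminates arms in stages. In each stage it also takes one step of the fixed-point iteration for the bandwidth. Let $\delta_t=\delta/(8(t+1)^2)$.

**Algorithm 2: ROAISmooth**

1. For $j=3,4,\dots$, use coordinatewise median of means to find $a$ with $\|a-y\|\le2^{-j}$, with failure probability $\delta_j$. Stop when $\hat R:=R(a)\ge8\cdot2^{-j}$.
2. Set $s_0=\lambda\hat R$, $\gamma_t=2^{-t}\eta\hat R$ and $\mathcal A_0=[n]$.
3. For $t=0,1,\dots$, while $\mathcal A_t\ne\emptyset$:
   - Run Algorithm 1 on $\{R\}\cup\{F_i:i\in\mathcal A_t\}$ with bandwidth $s_t$, accuracy $\gamma_t/2$ and confidence $\delta_t$. Call the outputs $r_t$ and $f_{i,t}$.
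   - Declare $i$ an outlier if $f_{i,t}>2\gamma_t$, and normal if $f_{i,t}<-2\gamma_t$. The undecided arms form $\mathcal A_{t+1}$.
   - Let $s_{t+1}$ be the point of $[s_0/2,2s_0]$ nearest to $\lambda r_t$.
4. Return the arms declared outliers.

**Remark 1.** For $\mathcal N(y_i,I_d)$ rewards, (1) can be replaced by a simpler estimate. Round $N_i$ up and average $N_i$ rewards from arm $i$. Add artificial Gaussian noise of variance $s^2-1/N_i$, evaluate $G$, and average over the artificial noise. This is the variable $\Phi_G(W)$ of Lemma 2, so the same analysis applies.

## 4 Analysis

### 4.1 Correctness and Sample Complexity

Let $\Sigma$ be the block diagonal matrix with blocks $\mathbb E[(X_i-a_i)(X_i-a_i)^\top]/N_i$, where $X_i$ is a reward from arm $i$. The first lemma says that, in its first two moments, (1) behaves exactly as if the rewards were Gaussian.

**Lemma 2.** *Suppose $\Sigma\preceq s^2I/2$. Let $W\sim\mathcal N(0,\Sigma)$ and $W'\sim\mathcal N(0,s^2I-\Sigma)$ be independent, and put $\Phi_G(x)=\mathbb E\,G(y+x+W')$. Then $\widehat G$ and $\Phi_G(W)$ both have mean $P_sG(y)$, and their variances are equal.*

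The second lemma says that small averages are estimated with small *relative* error.

**Lemma 3.** *Suppose $\|a-y\|\le\zeta\le1/8$ and every $N_i\ge N_0$. Let $G$ be scalar or vector valued with $|G|\le1$. Then*
$$\mathbb E|\widehat G-P_sG(y)|^2=\mathbb E|\Phi_G(W)-P_sG(y)|^2\le\zeta^2\max\{P_s|G|(y),1/n\}^2.$$

For a $1$-Lipschitz $F$, the influences $P_s|\nabla_iF|(y)$ sum to at most one. Relative errors therefore add up to $O(\zeta)$, however many arms there are.

**Theorem 1 (Estimation).** *Suppose $\|a-y\|\le\zeta\le1/8$. With probability at least $1-\delta/2$, the pilot weights of every $F\in\mathcal F$ have the following two properties.*

*(i) With $\Gamma=\sum_i|\nabla_iP_sF(y)|\le1$, we have $\sum_ip_i(F)\le\Gamma+14\zeta$.*

*(ii) A new batch with any intensities $N_i\ge N_0$ satisfies*
$$\mathbb E\widehat F=P_sF(y),\qquad \operatorname{Var}\widehat F\le(1+\zeta^2)\sum_i\frac{p_i(F)^2}{N_i}.$$

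*Consequently, for $\zeta=1/8$, with probability at least $1-\delta$ Algorithm 1 estimates every $P_sF(y)$ to within $\gamma$ using total intensity at most*
$$C\Big(\frac{n\log n}{s^2}+\frac M{\gamma^2}\Big)\log\frac{nM}\delta,\tag{2}$$
*where $C$ is universal.*

The constant in the variance is sharp. With $N_i=N_0+b\,p_i(F)$ and $b\ge nN_0/\zeta$, variance times expected cost is at most $\Gamma^2+O(\zeta)$. Conversely, take Gaussian arms and move every mean at unit speed along its block of the gradient. Then $P_sF$ changes at rate $\Gamma$, while each pull carries Fisher information at most one. So $\Gamma^2$ is the Cramér–Rao bound under any allocation.

For the main result, put
$$\ell=\log\Big(\frac{nd}\delta\log\big(3+R^{-1}+R/\Delta_*\big)\Big).$$

**Theorem 2 (Sample Complexity).** *ROAISmooth is $\delta$-PAC for the smoothed rule. On every identifiable instance, with probability at least $1-\delta$ it returns $\tilde S$ and*
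$$\tau\le C\ell\left(k^2H+nd+\frac{k^2\,n\,(d+\log n)\log^2(nd)}{\eta^2R^2}\right),\tag{3}$$
*where $C$ is universal.*

### 4.2 Comparison to Previous Work

Consider scalar rewards and the MAD rule, with $k$, $\eta$ and $R$ of constant order. Suppose one arm is at distance $\Delta_*\in[1/n,1]$ from the threshold and all others are at constant distance. The table gives the bounds up to logarithms, each measured against its own threshold.

| Normal arms | Zhu et al. (2020) | ROAISmooth | Known threshold |
|---|---|---|---|
| Evenly spaced | $n/\Delta_*$ | $n+\Delta_*^{-2}$ | $n+\Delta_*^{-2}$ |
| A constant fraction tied at the median | $n/\Delta_*^{2}$ | $n+\Delta_*^{-2}$ | $n+\Delta_*^{-2}$ |

The heuristic of Zhu et al. computes the threshold from a random subset containing more than twice as many arms as are contaminated. At a constant contamination rate, it leaves the orders in the second column unchanged. Smoothing needs no knowledge of the contamination rate, and its deviation from the original rule is bounded on every instance.

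One could instead allow arbitrary labels for arms near the threshold. There is then no fixed answer, and independent runs may return different sets. Theorem 2 keeps an exact target. Its term $n/(\eta R)^2$ is needed even when such errors are allowed, as the proof of Theorem 4 shows.

## 5 Lower Bound

In this section $d=1$, rewards are $\mathcal N(y_i,1)$, $n=2m-1\ge5$, $k\ge2$ and $\delta\le0.15$. The threshold $\theta$ is that of the MAD rule. We first show that the gap-dependent term of (3) is needed on each instance.

**Theorem 3.** *Let $\eta\le1/20$. On every identifiable instance, every $\delta$-PAC algorithm for the smoothed MAD rule satisfies*
$$\mathbb E_y\tau\ge\frac29\Big(H-\frac{64n}{R^2}\Big)\log\frac1{2.4\delta}.$$
*If at least $m+1$ means lie within $2R$ of the median, then $\mathbb E_y\tau\ge c\,k^{-2}H\log\frac1{2.4\delta}$ for a universal $c>0$.*

The next result shows that no other modification of the rule avoids the gap-free term.

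**Theorem 4.** *Let $0<\eta\le1/8$. There is an instance $y$ with $R=1$ that has the following property. Let $\theta'$ be any threshold rule with $|\theta'-\theta|\le\eta\cdot\mathrm{MAD}$ everywhere. Then its gaps at $y$ satisfy $H\le8n+\eta^{-2}$, while every $\delta$-PAC algorithm for $\theta'$ has*
$$\mathbb E_y\tau\ge\frac n{10\eta^2}\log\frac1{2.4\delta}.$$

By cutting an algorithm off, both bounds also apply to any deadline by which it answers correctly with probability $1-\delta$.

These results settle the trade-off for fixed $k$. Among rules within $\eta\cdot\mathrm{MAD}$ of $\theta$, the smallest worst case ratio to the known-threshold cost $n+H$ is, up to logarithmic factors,
$$\min\{n,\eta^{-2}\}.$$
Theorem 4 gives the lower bound. For the upper bound, the $m$ means nearest the median give $H\ge m/((k+2)R)^2$. Hence (3) has ratio $\eta^{-2}$ up to logarithms. The ratio $n$ is achieved by uniform sampling with the unmodified rule. The breakdown point is $1/2$ throughout.

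## 6 Thresholds Used Without Modification

Sometimes the threshold is prescribed and cannot be changed. Theorem 1 then gives its cost in terms of its smoothness. Let $d=1$, and let $R$ be any nonnegative $2$-Lipschitz scale function, possibly constant.

**Definition 2.** Let $\alpha\ge1$ and $r=\lceil\alpha\rceil$. A threshold $\theta:\mathbb R^n\to\mathbb R$ is $(\alpha,K)$-smooth if it is $K$-Lipschitz and, for all $v$ and all $y$ with $R(y)>0$,
$$\Big|\sum_{j=0}^r(-1)^j\binom rj\theta(y+jv)\Big|\le K\,R(y)^{1-\alpha}\|v\|^\alpha.$$

The MAD threshold satisfies this with $\alpha=1$. In this section $\Delta_i=|y_i-\theta(y)|$.

**Theorem 5.** *(i) Every $(\alpha,K)$-smooth threshold has a $\delta$-PAC algorithm that, on every identifiable instance and with probability at least $1-\delta$, uses*
$$\tau\le C_{\alpha,K}\,\ell\left(H+n+\frac{n\log^2n}{R^2}\max\{1,R/\Delta_*\}^{2/\alpha}\right).$$

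*(ii) Let $R\equiv1$, $h\in(0,1]$ and $\delta\le0.15$. There are a symmetric $(\alpha,1)$-smooth threshold and a Gaussian instance, with $\Delta_*\asymp_\alpha h^\alpha$ and $H\le n+\Delta_*^{-2}$, on which every $\delta$-PAC algorithm has*
$$\mathbb E_y\tau\ge c_\alpha\frac{n\,\Delta_*^{-2/\alpha}}{\log^2n}\log\frac1{2.4\delta}.$$

At unit scale, the worst case cost of double exploration is therefore $n\Delta_*^{-2/\alpha}$ up to logarithmic factors. The familiar term $n/\Delta_*^2$ is the case $\alpha=1$.

## 7 Conclusion

Maximal breakdown point is compatible with nearly the sample complexity of a known threshold. A small, controlled change in the outlier rule is necessary and sufficient for this. Theorem 1 is not specific to outliers: it applies equally to the smoothed value of a game tree or a bottleneck problem with noisy inputs.

Three questions remain. Our upper and lower bounds differ by logarithmic factors, and we do not know the optimal dependence of the gap-free term on $d$. Our guarantees count pulls, and we do not have an efficient way to evaluate (1) for general rules with non-Gaussian rewards. Finally, the smoothed Stahel–Donoho rule lies between two affine invariant rules, but its own construction guarantees invariance only under similarities.

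## A The Smoothed Rule: Proof of Lemma 1

If $G$ is $K$-Lipschitz, using the same $Z$ at two bandwidths gives
$$|P_sG(y)-P_{s'}G(y)|\le K\omega|s-s'|.\tag{4}$$
So $s\mapsto\lambda P_sR(y)$ maps $[0,\infty)$ into itself with Lipschitz constant at most $2\lambda\omega=\eta/L\le1/4$. It has a unique fixed point $s$. Comparing with the value at zero gives $|s-\lambda R|\le s/4$, which is the stated range. Applying (4) to $F_i$ with $s'=0$ gives the bound on the scores.

If $i\in S_{k+\eta}$, some $u\in U$ gives $F_i(y)>\eta\sigma(u\cdot y)\ge\eta R$, so $i\in\tilde S$. If $i\in\tilde S$, then $F_i(y)>-\eta R$. The direction $u$ attaining $F_i(y)$ then has $F_i(y)+\eta\sigma(u\cdot y)>0$, so $i\in S_{k-\eta}$. ∎

## B Estimation Analysis: Proof of Lemmas 2 and 3 and Theorem 1

### B.1 Supporting Facts

For $\rho\in[0,1]$, let $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$, so that $T_{\rho\rho'}=T_\rho T_{\rho'}$. With norms and variances taken under the standard Gaussian measure,
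$$\operatorname{Var}(T_\rho f)\le\rho^2\operatorname{Var}f,\qquad \|T_\rho f\|_2\le\|f\|_{1+\rho^2}.\tag{5}$$
The first inequality follows from the Hermite expansion. The second is the hypercontractive inequality of Nelson (1973).

We also use the Gaussian Poincaré inequality: for $W\sim\mathcal N(0,\Sigma)$ and smooth Lipschitz $\Phi$,
$$\operatorname{Var}\Phi(W)\le\mathbb E[\nabla\Phi(W)^\top\Sigma\,\nabla\Phi(W)].\tag{6}$$

Finally, suppose each of $J$ independent estimates lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median misses the interval with probability at most $e^{-J/8}$.

### B.2 Proof of Lemma 2

The vectors $q$ of a batch form a Poisson process whose intensity measure $\nu$ is finite and satisfies
$$\int q\,d\nu=y-a,\qquad \int qq^\top d\nu=\Sigma.$$
For any $\nu$-integrable complex function $\psi$, summing over the number of points gives $\mathbb E\prod_q\psi(q)=\exp\int(\psi-1)\,d\nu$.

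Write $\iota=\sqrt{-1}$. For $\xi\in\mathbb R^{nd}$, put
$$Q_\xi=e^{\iota\xi\cdot a}\prod_q(1+\iota\xi\cdot q),\qquad Q^*_\xi=e^{\iota\xi\cdot(y+W)+\xi^\top\Sigma\xi/2}.$$
The product formula yields
$$\mathbb EQ_\xi=e^{\iota\xi\cdot y},\qquad \mathbb E[Q_\xi Q_{\xi'}]=e^{\iota(\xi+\xi')\cdot y-\xi^\top\Sigma\xi'}.\tag{7}$$
The Gaussian characteristic function shows that $Q^*$ satisfies the same identities. Taking $\xi'=-\xi$, both variables have $L^2$ norm $e^{\xi^\top\Sigma\xi/2}\le e^{s^2|\xi|^2/4}$.

First let $G$ be real, bounded and compactly supported. Its Fourier transform $\phi$, suitably normalized, is bounded, and
$$P_sG(x)=\int\phi(\xi)e^{-s^2|\xi|^2/2}e^{\iota\xi\cdot x}d\xi.$$
Differentiating under the integral, and using the analogous formula for $\Phi_G$, we get
$$\widehat G=\int\phi(\xi)e^{-s^2|\xi|^2/2}Q_\xi\,d\xi,\qquad \Phi_G(W)=\int\phi(\xi)e^{-s^2|\xi|^2/2}Q^*_\xi\,d\xi.$$
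Both integrals converge absolutely in $L^2$. By Fubini's theorem and (7), the two variables have the same first and second moments.

For general $G$, let $G^{(j)}$ equal $G$ on the ball of radius $j$ and zero outside. Then $\Phi_{G^{(j)}}(W)\to\Phi_G(W)$ in $L^2$, by Jensen's inequality and dominated convergence. The second-moment identity, applied to differences, shows that $\widehat{G^{(j)}}$ is Cauchy in $L^2$.

Every derivative of $P_sG^{(j)}$ at $a$ converges to the corresponding derivative of $P_sG$. Hence $\widehat{G^{(j)}}\to\widehat G$ almost surely, and both moment identities pass to the limit. Since $W+W'$ has the law of $sZ$, the common mean is $P_sG(y)$. ∎

### B.3 Proof of Lemma 3

The $i$th block of $\Sigma$ is at most $(1+\zeta^2)I_d/N_i$. Put $\rho_0=(\log n)^{-1/2}\le1$ and $\rho=\zeta\rho_0/e$. As $15>2e^2$, we have $\Sigma\preceq\rho^2s^2I\preceq s^2I/2$. Lemma 2, applied to each coordinate, gives the stated equality.

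Let $g(z)=G(y+sz)$. For vector-valued functions, variance will mean the sum of the coordinate variances. Take an independent $W''\sim\mathcal N(0,\rho^2s^2I-\Sigma)$. Then $(W+W'')/(\rho s)$ is standard Gaussian, and
$$\Phi_G(W)=\mathbb E\Big[T_\rho g\Big(\frac{W+W''}{\rho s}\Big)\,\Big|\,W\Big].$$
Conditional expectation reduces variance. Using (5) and $|T_{\rho_0}g|\le T_{\rho_0}|g|$,
$$\operatorname{Var}\Phi_G(W)\le\operatorname{Var}(T_\rho g)\le\frac{\zeta^2}{e^2}\big\|T_{\rho_0}|g|\big\|_2^2\le\frac{\zeta^2}{e^2}\big\||g|\big\|_{1+\rho_0^2}^2.$$
Let $w=\max\{\mathbb E|g(Z)|,1/n\}$. Since $|g|\le1$,
$$\big\||g|\big\|_{1+\rho_0^2}\le w^{1/(1+\rho_0^2)}\le w\,n^{\rho_0^2}=ew.$$
The variance is therefore at most $\zeta^2w^2$. ∎

### B.4 Proof of Theorem 1

Fix $F\in\mathcal F$. By Rademacher's theorem, $F$ is differentiable almost everywhere. The Lipschitz condition gives $\sum_i|\nabla_iF|\le1$, and gradients commute with Gaussian convolution. Put
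$$g_i=|P_s\nabla_iF(y)|,\qquad w_i=\max\{P_s|\nabla_iF|(y),1/n\}.$$
Then $\sum_ig_i=\Gamma\le1$ and $\sum_iw_i\le2$.

Apply Lemma 3 to $\nabla_iF$ and to $|\nabla_iF|$. By Chebyshev's inequality, each estimate from one pilot batch errs by more than $2\zeta w_i$ with probability at most $1/4$. Thus, except with probability $2nMe^{-J/8}\le\delta/2$, all $F$ and $i$ satisfy
$$|\hat g_i-g_i|\le2\zeta w_i,\qquad |\hat w_i-w_i|\le2\zeta w_i\le w_i/4.$$
On this event,
$$g_i+\zeta w_i\le p_i(F)\le g_i+7\zeta w_i.$$
Summing the upper bound proves (i).

For (ii), unbiasedness is Lemma 2. Since $\nabla_i\Phi_F=\Phi_{\nabla_iF}$, Lemma 3 gives
$$\mathbb E|\nabla_i\Phi_F(W)|^2\le g_i^2+\zeta^2w_i^2\le p_i(F)^2.$$
By Lemma 2, (6) and the block structure of $\Sigma$,
$$\operatorname{Var}\widehat F=\operatorname{Var}\Phi_F(W)\le(1+\zeta^2)\sum_i\frac{p_i(F)^2}{N_i}.$$

Now let $\zeta=1/8$, so that $\sum_ip_i(F)<3$. Step 3 has $N_i\ge24\gamma^{-2}p_i(F)$, which gives $\operatorname{Var}\widehat F\le\gamma^2/4$. All $M$ medians are therefore within $\gamma$ of their targets, except with probability $Me^{-J/8}\le\delta/2$. The total intensity is at most $J(2nN_0+72M/\gamma^2)$, which proves (2). ∎

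## C Sample Complexity Analysis: Proof of Theorem 2

Let $\mathcal E$ be the event that every estimate in Step 1 has its stated accuracy and every call of Algorithm 1 satisfies the last conclusion of Theorem 1. All calls use new rewards. Bounding the probability of a first failure gives $\mathbb P(\mathcal E^c)\le2\sum_t\delta_t<\delta/2$. We work on $\mathcal E$.

### C.1 Initialization

At level $j$, use $\lceil8\log(nd/\delta_j)\rceil$ blocks of $4d\cdot4^j$ rewards per arm. Chebyshev's inequality and the median bound give accuracy $2^{-j}/\sqrt d$ in every coordinate, as required.

Since $|R(a)-R|\le2\cdot2^{-j}$, Step 1 never stops if $R=0$. Otherwise it stops no later than the first level with $2^{-j}\le R/10$. It then has $|\hat R-R|\le\hat R/4$ and $\|a-y\|\le1/8$. Its cost is $O(nd(1+R^{-2})\ell)$.

### C.2 Correctness

Write $s=s(y)$. Lemma 1 gives $s\in[\frac35s_0,\frac53s_0]$. We claim that
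$$L\omega|s_t-s|\le\gamma_t\quad\text{for all }t.\tag{8}$$
This holds at $t=0$ because $L\omega s_0=\gamma_0/2$. Projection onto $[s_0/2,2s_0]$ does not increase the distance to $s$. So the contraction in Appendix A gives
$$L\omega|s_{t+1}-s|\le\tfrac14L\omega|s_t-s|+L\omega\lambda\frac{\gamma_t}2\le\frac{\gamma_t}4+\frac{\eta\gamma_t}4\le\gamma_{t+1},$$
which proves (8) by induction.

By (4) and (8), $|f_{i,t}-\tilde F_i(y)|\le2\gamma_t$. Every declaration is therefore correct. Moreover, an arm belongs to $\mathcal A_t$ with $t\ge1$ only if $\Delta_i\le4\gamma_{t-1}=8\gamma_t$. On an identifiable instance the algorithm thus stops, and every stage it runs satisfies
$$2^t\le\max\{1,11R/\Delta_*\}.\tag{9}$$

### C.3 Number of Pulls

By (9), every logarithmic factor $\log(nM/\delta_t)$ is $O(\ell)$. By (2), stage $t$ has total intensity at most
$$C\ell\Big(B+\frac{L^2|\mathcal A_t|}{\gamma_t^2}\Big),\qquad B=\frac{n\log n}{s_0^2}=\frac{4L^2\omega^2n\log n}{\gamma_0^2}.$$
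Summing a geometric series for each arm gives
$$\sum_t|\mathcal A_t|\gamma_t^{-2}\le n\gamma_0^{-2}+86H.\tag{10}$$
Once $4^t\ge4\omega^2n\log n$, we have $B\le L^2/\gamma_t^2$. So $B$ must be counted separately in only $O(\log(nd))$ stages. The total intensity is thus $O(\ell(L^2H+B\log(nd)))$.

It remains to pass from intensity to pulls. Along the successive Poisson draws,
$$\exp\{\text{pulls}-(e-1)\cdot\text{total intensity}\}$$
is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta/2$ the pulls never exceed $(e-1)$ times the total intensity plus $\log(2/\delta)$.

Adding the cost of Step 1, and using $\gamma_0\asymp\eta R$ and $L\le4k$, gives (3). ∎

## D Lower Bound: Proof of Theorems 3 and 4

We use the following case of the change of measure lemma of Kaufmann et al. (2016). Suppose two unit-variance Gaussian instances $y$ and $y'$ differ only in arm $i$ and have different correct answers, and $y$ is identifiable. Then the number $\tau_i$ of pulls of arm $i$ by any $\delta$-PAC algorithm satisfies
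$$\mathbb E_y\tau_i\ge\frac2{(y_i-y_i')^2}\log\frac1{2.4\delta}.\tag{11}$$

### D.1 Proof of Theorem 3

Let $\mu$ be the median of $y$, and let $s=s(y)$. Take an arm with $\Delta_i\le R/8$. Obtain $y'$ by moving it a distance $t=3\Delta_i$ across $\tilde\theta(y)$. We show that the smoothed threshold moves by at most $\Delta_i$.

Along the whole move, the arm stays at or above
$$\tilde\theta(y)-2\Delta_i\ge\mu+(2-\eta-\tfrac14)R\ge\mu+\tfrac32R.$$
Every vector $z$ on the segment from $y$ to $y'$ therefore has median $\mu$ and MAD $R$.

Suppose $s\|Z\|<R/8$. In $z+sZ$, arm $i$ exceeds the median by more than $5R/4$, while the MAD is less than $5R/4$. So neither statistic changes along the segment, and $\theta(y'+sZ)=\theta(y+sZ)$. By Markov's inequality and Lemma 1,
$$|P_s\theta(y')-P_s\theta(y)|\le Lt\,\mathbb P(s\|Z\|\ge R/8)\le\frac{8L\omega s}R\,t\le\tfrac{16}3\eta t.$$

Let $s'=s(y')$. The fixed-point equations give $|s'-s|\le\frac14|s'-s|+2\lambda t$. By (4),
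$$|P_{s'}\theta(y')-P_s\theta(y')|\le L\omega\cdot\tfrac83\lambda t=\tfrac43\eta t.$$
Adding the two bounds, $|\tilde\theta(y')-\tilde\theta(y)|\le20\eta\Delta_i\le\Delta_i$.

Arm $i$ ends $2\Delta_i$ beyond the old threshold, so its label changes. By (11),
$$\mathbb E_y\tau_i\ge\tfrac29\Delta_i^{-2}\log\tfrac1{2.4\delta}.$$
The arms with $\Delta_i>R/8$ contribute at most $64n/R^2$ to $H$. Summing proves the first claim.

Now suppose $m+1$ means lie in $[\mu-2R,\mu+2R]$. After any single arm is moved, at least $m$ remain there. The new median lies in this interval and the new MAD is at most $4R$. So the new smoothed threshold is at most $\mu+(4k+3)R$.

At least $m$ arms lie within $R$ of $\mu$. They are normal, have $\Delta_i>R/8$, and each becomes an outlier when raised by $(4k+8)R$. By (11), together they need $\Omega(n(kR)^{-2}\log\frac1{2.4\delta})$ pulls in expectation. Adding the pulls of the arms with $\Delta_i\le R/8$ proves the second claim. ∎

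### D.2 Proof of Theorem 4

Let $h=2\eta\le1/4$ and $b=\lfloor m/2\rfloor$. Then $b\ge n/5$ and $b+2\le m$. Define $y$ as follows.

| Mean | $-1$ | $0$ | $h$ | $3/2$ | $k+h$ |
|---|---|---|---|---|---|
| Number of arms | $m-b$ | $b$ | $1$ | $m-3$ | $1$ |

The median is $0$ and the MAD is $1$, so $\theta'(y)\in[k-\eta,k+\eta]$. The last arm is an outlier with gap at least $\eta$. Every other gap is at least $3/8$. Hence $H\le8n+\eta^{-2}$.

Move any one of the $b$ arms at $0$ to $h$. The median becomes $h$ and the MAD becomes $1+h$. The new threshold is at least
$$h+(k-\eta)(1+h)=k+h+(k-\eta)h-\eta>k+h,$$
so the last arm is now normal. Applying (11) to each of the $b$ arms gives
$$\mathbb E_y\tau\ge\frac{2b}{h^2}\log\frac1{2.4\delta}\ge\frac n{10\eta^2}\log\frac1{2.4\delta}.$$

The argument uses only the label of the last arm. It therefore also covers algorithms allowed to return any set between $S_{k+\eta}$ and $S_{k-\eta}$. ∎

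## E Thresholds Used Without Modification: Proof of Theorem 5

### E.1 Upper Bound

Let $F_i(y)=y_i-\theta(y)$ and $\beta_j=(-1)^{j+1}\binom rj$ for $1\le j\le r$. Then $\sum_j\beta_j=1$ and $\sum_j|\beta_j|<2^r$. Take $v=sZ$ in Definition 2 and average. Since $\mathbb E\|Z\|^\alpha\le C_\alpha(\log n)^{\alpha/2}$,
$$\Big|F_i(y)-\sum_{j=1}^r\beta_jP_{js}F_i(y)\Big|\le C_\alpha KR^{1-\alpha}\big(s\sqrt{\log n}\big)^\alpha.\tag{12}$$

Run Algorithm 2 with the same initialization and declaration rule, but with the fixed schedules
$$\gamma_t=2^{-t}\hat R,\qquad s_t=c\,2^{-t/\alpha}\hat R/\sqrt{\log n}.$$
Choose $c=c(\alpha,K)$ so that (12) is at most $\gamma_t$ whenever $|\hat R-R|\le\hat R/4$.

In stage $t$, call Algorithm 1 on the active scores at each bandwidth $js_t$, for $1\le j\le r$, with accuracy $2^{-r}\gamma_t$ and confidence $\delta_t/r$. Let $f_{i,t}$ be the combination of the outputs with weights $\beta_j$. When all calls succeed, $|f_{i,t}-F_i(y)|\le2\gamma_t$. Correctness, (9) and (10) then follow as in Appendix C.

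By (2), stage $t$ has total intensity at most
$$C_{\alpha,K}\,\ell\Big(\frac{n\log^2n}{R^2}\,4^{t/\alpha}+\frac{|\mathcal A_t|}{\gamma_t^2}\Big).$$
Sum the first term geometrically using (9), and the second using (10). Adding the initialization and converting intensity to pulls as in Appendix C.3 proves (i).

### E.2 Lower Bound

For a small constant $b=b(\alpha)\le1$, let
$$V(y)=\sum_i\operatorname{sech}(y_i/h),\qquad \theta(y)=1+bh^\alpha e^{-V(y)}.$$
Every derivative of $\operatorname{sech}$ is bounded in absolute value by a constant multiple of $\operatorname{sech}$. So along a line with direction $v$, we have $|V^{(j)}|\le C_jV(\|v\|/h)^j$. The chain rule gives
$$|(e^{-V})^{(j)}|\le C_j'(1+V)^je^{-V}(\|v\|/h)^j\le C_j''(\|v\|/h)^j,$$
with constants independent of $n$.

Thus $\theta$ has Lipschitz constant $O(bh^{\alpha-1})$. Its $r$th difference is at most
$$C_rbh^\alpha\min\{1,\|v\|/h\}^r\le C_rb\|v\|^\alpha.$$
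For small enough $b$, the threshold is $(\alpha,1)$-smooth.

Place $n-1$ arms at $-h\log(2n)$ and the last arm at $x\in[1,2]$. Each of the first $n-1$ arms contributes at most $1/n$ to $V$, so $V\le2$. Let $\theta_0(x)$ be the resulting threshold. Let $\theta_1(x)$ be the threshold after one of those arms is moved to $0$. This move increases $V$ by at least $2/3$, so
$$bh^\alpha/20\le\theta_0(x)-\theta_1(x)\le bh^\alpha.$$

Both thresholds are continuous in $x$ and take values in $[1,2]$. We may therefore choose $x$ with $x=(\theta_0(x)+\theta_1(x))/2$. The last arm is then normal with gap $\Delta_*\asymp_\alpha h^\alpha$. All other gaps exceed $1$, so $H\le n+\Delta_*^{-2}$.

Moving any one of the first $n-1$ arms by $h\log(2n)$ makes the last arm an outlier. By (11),
$$\mathbb E_y\tau\ge\frac{2(n-1)}{h^2\log^2(2n)}\log\frac1{2.4\delta}.$$
Since $h^{-2}\asymp_\alpha\Delta_*^{-2/\alpha}$, this proves (ii). ∎
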